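# Minimax Dynamic Regret of Episodic MDPs in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of episodic MDPs with fixed unknown transitions and full-information rewards chosen by an adaptive adversary. Suppose there are $S$ states, $A$ actions, $K$ episodes of length $H$ and $m$ possible initial states. Let the comparator policies have path length $P$, and put $\Lambda=m(1+P)$. Under mild size conditions, once $K$ exceeds a polynomial in $H,S,A$, the minimax dynamic regret is
$$\sqrt{H^3SAK\min\{\Lambda,S\}}+H\sqrt{K\Lambda}$$
up to logarithmic factors. The cost of exploration therefore grows with the non-stationarity of the rewards, although the transitions never change. We show that this growth does not occur against an oblivious adversary, and that no algorithm is optimal for all $P$ at once. The upper bound for $\Lambda\le S$ comes from a new policy optimization algorithm, which checks its past value estimates against fresh transitions.

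## 1 Introduction

An agent that solves a stream of tasks in one physical environment has two jobs. It must learn the dynamics, and it must follow the tasks as they change. The tasks often react to the agent, as when a teacher sets each exercise after seeing the earlier attempts. Fei, Yang, Wang and Xie [1] modelled this by an episodic Markov decision process (MDP) with fixed unknown transitions and rewards that may depend on the history. They measured performance by dynamic regret, which compares the agent with a changing sequence of policies.

Their bounds, and the later bounds of [3, 4], are sums of an exploration term and an adaptation term. Only the second depends on the amount of non-stationarity. This suggests that the dynamics are paid for once, however often the task changes. The optimal static regret against oblivious rewards is now known to be $\tilde\Theta(\sqrt{H^3SAK})$ [10, 11], so one would expect this to be the right exploration term.

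We show that it is not, and we find the right one. Against rewards that react to the agent, each of the first $S$ or so changes of task can force the agent to explore again. Only then has it collected enough data to serve every task.

**Our contributions.**

- We prove upper and lower bounds on dynamic regret that match in $H,S,A,K,P$ and $m$, up to logarithmic factors and for large $K$.
- We show that a factor $S$ in the exploration term, as in [1], is necessary when $P\ge S$. If initial states are arbitrary, as they are in [1], it is necessary even for static regret.
- We separate adaptive from oblivious adversaries by a factor of order $\sqrt S$, under full information.
- We find the optimal trade-off between static and dynamic regret when $P$ is unknown.

**Related work.** For known transitions, optimal dynamic regret is attainable without knowledge of the path length [2]. The work [3] allows unknown tabular transitions, with an exploration term linear in $S$. The work [4] proves an optimal additive bound for linear mixture MDPs. Its exploration term is linear in the dimension, which is $S^2A$ for a tabular MDP.

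For static regret with a fixed initial state, the bound of [5] is linear in $S$. The dependence $\sqrt S$ was obtained in [6, 7] under full information and in [8, 9] under bandit feedback. The works [10, 11] match the lower bound $\Omega(\sqrt{H^3SAK})$ of [13]. The results in [6, 7, 9, 10, 11] assume an oblivious adversary.

The closest lower bounds concern reward-free exploration [15] and adversarial preferences [14]. Both exhibit an extra dependence on $S$ when the number of tasks is unrestricted. We use a family of kernels like theirs, but we must limit how often the comparator changes. Correlating a query with an estimation error is familiar from adaptive data analysis [21]. Ending a phase once the learner has explored is an idea used for bandits in [16].

Our algorithms borrow fixed share [17], the passage from interval regret to path length [18], and betting [20]. The soft backup plays the role of the stability bonus of [7] and the regularized $Q$-functions of [12]. Evaluating a policy on later episodes appears in [8].

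**Notations.** We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and a tilde hides logarithmic factors. An *interval* is a set of consecutive integers. We put $N=HSA$ and $\iota=2\log(4NK/\delta)$, where $\delta\in(0,1)$ is the failure probability. We assume $K\ge2$.

## 2 Preliminaries

### 2.1 Episodic MDPs and dynamic regret

We write $x=(h,s,a)$ for a step, a state and an action, and $p(\cdot\mid x)$ for the unknown law of the next state. Before episode $k$, the adversary picks an initial state $s_1^k$ and rewards $r^k(x)\in[0,1]$. It knows $p$ and the first $k-1$ episodes. The agent sees $s_1^k$, runs a Markov policy $\pi^k$ for $H$ steps, and then sees all of $r^k$.

Let $q^\pi(x)$ be the probability that $\pi$ visits $x$ from the current initial state, and let $q_k=q^{\pi^k}$. The value of $\pi$ in episode $k$ is $\langle q^\pi,r^k\rangle$. For $V=(V_h)_h$ with $V_{H+1}=0$ and $x=(h,s,a)$, we write $V(x)=V_h(s)$. We write $pV(x)$ and $\mathrm{Var}_x(V)$ for the mean and variance of $V_{h+1}(s')$ under $s'\sim p(\cdot\mid x)$.

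### 2.2 Measures of non-stationarity

The initial states lie in a set of size at most $m\le S$. The path length of a sequence of Markov policies $u=(u^1,\dots,u^K)$ is
$$\mathrm{len}(u)=\sum_{k=2}^K\min\Big\{1,\ \sum_{h}\max_s\|u^k_h(\cdot\mid s)-u^{k-1}_h(\cdot\mid s)\|_1\Big\}.$$
This is at most the number of switches, and at most the untruncated path length used in [1]. By the triangle inequality, passing to a subsequence does not increase it. Define
$$\text{D-Regret}(K,P)=\max_{u:\ \mathrm{len}(u)\le P}\ \sum_{k=1}^K\langle q^{u^k}-q_k,\,r^k\rangle,\qquad \Lambda=m(1+P).$$
The maximum is taken in hindsight. The case $P=0$ is static regret. The regret of [1] takes $u^k$ to be optimal for episode $k$, so it is at most $\text{D-Regret}(K,P_T)$, where $P_T$ is the path length of those policies.

For a given algorithm, $R(P)$ denotes the supremum of $\mathbb E\,\text{D-Regret}(K,P)$ over kernels and adversaries.

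## 3 Algorithms

Let $n_k(x)$ be the number of visits to $x$ before episode $k$, or $1$ if there are none. Let $\hat p_k$ be the empirical kernel, arbitrary at unvisited triples.

### 3.1 AUDIT

The usual bonus $\Gamma_k(x)=H\sqrt{S\iota/n_k(x)}$ protects against every value function, and this costs a factor $\sqrt S$. A smaller bonus is unsafe, since the adversary can align the rewards with the error of $\hat p_k$.

AUDIT uses $\Gamma_k(x)$ only until it becomes small. After that, $x$ keeps a *target* number of visits per block of episodes. It gets a positive bonus when it is visited less often than its target, and a negative bonus otherwise. The target rises when fresh transitions show that $x$ has been undervalued.

**Algorithm 1 (AUDIT, one initial state).** The input is a block length $B$. Put $\gamma=(SAB)^{-1/2}$ and $J=\lceil K/B\rceil$, and split the episodes into blocks $\mathcal B_1,\dots,\mathcal B_J$. Call $x$ *active* in block $j\ge2$ if $\Gamma_k(x)\le\gamma$ at the first episode of block $j-1$. Start from the uniform policy. In each episode $k\in\mathcal B_j$:

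1. Run $\pi^k$ and observe $r^k$. Compute the occupancy measure $\hat q_k$ of $\pi^k$ under $\hat p_k$.
2. For each active $x$, with target $t_j(x)$, set $d_k(x)=3\gamma$ if $B\hat q_k(x)<t_j(x)$, and $d_k(x)=-3\gamma$ otherwise.
3. (Policy evaluation.) For $h=H,\dots,1$, compute
$$Q^k(x)=r^k(x)+\begin{cases}\hat p_kV^k(x)+d_k(x),&x\text{ active},\\ \min\{\hat p_kV^k(x)+\Gamma_k(x),\ \max_{s'}V^k_{h+1}(s')\},&\text{otherwise},\end{cases}$$
$$V^k_h(s)=B\log\sum_a\pi^k_h(a\mid s)\,e^{Q^k(h,s,a)/B}.\tag{1}$$
4. (Policy update.) Set
$$\pi_h^{k+1}(a\mid s)=\Big(1-\frac1K\Big)\pi^k_h(a\mid s)\,e^{(Q^k(x)-V^k(x))/B}+\frac1{KA}.\tag{2}$$

The targets are computed by the subroutine UpdateTarget in Appendix A. An episode takes $O(HS^2A)$ operations.

For $m>1$, each initial state runs its own copy of the algorithm, with $\lceil K/m\rceil$ episodes and failure probability $\delta/(2m)$. A copy that has used all its episodes is replaced by a new one.

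### 3.2 Mirror descent with shared confidence sets

When $\Lambda>S$ we can afford to learn the whole kernel. We then use the method of [5] with fixed share, in the spirit of [3].

Let $\mathcal C_k$ be the set of kernels $p'$ such that
$$\big|\sqrt{p'(s'\mid x)}-\sqrt{\hat p_l(s'\mid x)}\big|\le\sqrt{\iota/n_l(x)}\quad\text{for all }x,\ s'\text{ and }l\le k.$$
Let $\Omega_k(s_1)$ be the set of occupancy measures $z(x,s')$ generated from $s_1$ by a policy and a kernel in $\mathcal C_k$. Since $\mathcal C_k$ confines each transition probability to an interval, $\Omega_k(s_1)$ is a polytope. Let $D(z\|z')=\sum(z\log(z/z')-z+z')$.

**Algorithm 2.** Put $\eta=\min\{1,\sqrt{\Lambda/K}\}$ and $\epsilon=1/(NSK)$. Each initial state keeps a vector $\tilde z$, initially equal to $\epsilon$ everywhere. In episode $k$, using the vector of $s_1^k$:

1. Compute $z_k=\arg\min_{z\in\Omega_k(s_1^k)}D(z\|\tilde z)$ and run its policy. If the set is empty, act arbitrarily.
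2. Set $\tilde z(x,s')\leftarrow(z_k(x,s')+\epsilon)\,e^{\eta r^k(x)}$.

## 4 Main results

**Theorem 1 (Upper bound for Algorithm 1).** *Let $B\ge256H^4S^3A$ be an integer. With probability at least $1-\delta$, for all $P\ge0$,*
$$\text{D-Regret}(K,P)\lesssim\iota^2\Big(HSA\,B\Lambda+\frac{H^2K}{B}\Big).$$
*For $B=\lceil\max\{256H^4S^3A,\sqrt{HK/(SA\Lambda)}\}\rceil$, the bound is of order $\iota^2(\sqrt{H^3SAK\Lambda}+H^5S^4A^2\Lambda)$.*

**Theorem 2 (Upper bound for Algorithm 2).** *With probability at least $1-\delta$,*
$$\text{D-Regret}(K,P)\lesssim\iota\sqrt{H^3S^2AK}+\iota H\sqrt{K\Lambda}+\iota^2H^2S^2A.$$

Appendices C and D contain the proofs. The next theorem, proved in Appendix E, shows that the better of the two bounds is optimal.

**Theorem 3 (Lower bound).** *There is a universal constant $C_0$ with the following property. Suppose $A\ge3$, $H\ge C_0\log S$, $S\ge C_0\log(HA)$ and $K\ge\max\{\Lambda,HS^2A\}$. Then every algorithm satisfies*
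$$R(P)\gtrsim\frac{\sqrt{H^3SAK\min\{\Lambda,S\}}}{\log S}+H\sqrt{K\Lambda}.$$
*If also $K\ge HS^3A$, then every algorithm satisfies*
$$R(0)\,R(P)\gtrsim\frac{H^3SAK\min\{\Lambda,S\}}{\log^2S}.\tag{3}$$

Using Theorem 1 for $\Lambda\le S$ and Theorem 2 otherwise, with $\delta=1/K$, gives our main conclusion.

**Corollary 1 (Minimax dynamic regret).** *Under the conditions of Theorem 3, if $K\ge H^7S^8A^3$, then*
$$\inf_{\text{algorithms}}R(P)=\tilde\Theta\Big(\sqrt{H^3SAK\min\{\Lambda,S\}}+H\sqrt{K\Lambda}\Big).$$

The rate has three regimes.

- **Small $\Lambda$.** For $\Lambda\le S$ it is $\sqrt{H^3SAK\Lambda}$. This is the cost of learning $\Lambda$ unrelated MDPs for $K/\Lambda$ episodes each. Knowing that the transitions are fixed brings no gain in the worst case.
- **Moderate $\Lambda$.** For $S\le\Lambda\le HS^2A$ it is $\sqrt{H^3S^2AK}$, and further non-stationarity is free. This regime contains static regret with arbitrary initial states, where $m=S$ and $P=0$.
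- **Large $\Lambda$.** For $\Lambda\ge HS^2A$ it is $H\sqrt{K\Lambda}$, as if the transitions were known.

Inequality (3) gives the price of not knowing $P$. Take $m=1$ and $1\le P\le S$. An algorithm with optimal static regret has $R(P)=\tilde\Omega(P\sqrt{H^3SAK})$, a factor $\sqrt P$ above the minimax rate. For large $K$, Theorem 1 attains (3) up to logarithmic factors for every $B$ between $\sqrt{HK/(SA\Lambda)}$ and $\sqrt{HK/(SA)}$.

The last theorem, proved in Appendix F, shows that the growth of the exploration term is caused by the adversary's adaptivity.

**Theorem 4 (Oblivious rewards).** *Let $m=1$ and let the rewards be fixed in advance. Given $P$, there is an algorithm such that, with probability at least $1-\delta$,*
$$\text{D-Regret}(K,P)\lesssim\iota^2H^2\sqrt{K(HSA+P)}.$$

For $P=S$ and $H$ of order $\log S$, the minimax regret is thus $\tilde O(\sqrt{SAK})$ against oblivious adversaries and $\tilde\Omega(S\sqrt{AK})$ against adaptive ones.

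**Technical highlights.** In the lower bound, the adversary secretly picks a triple and correlates the reward with the difference between its true and posterior mean transition. The reward then looks uniformly random to the agent, but it makes that triple the best one.

In the upper bound, we require optimism only on average over each interval of episodes. The optimal power of $H$ needs a law of total variance for *all* policies, since the comparator is chosen in hindsight and keeps changing. This can fail for a single $V^k$. It holds for block averages of $V^k$, because fixed share makes them nearly satisfy the Bellman optimality inequality (Lemma 5).

**Comparison with existing results.** The bound stated for POWER in [1] is $\tilde O(H^2S\sqrt{AK}+H^2K^{2/3}P_T^{1/3})$ in its sublinear range. For a fixed initial state, our bounds improve both terms and allow arbitrary comparators. The first term of our lower bound also holds for the per-episode optimal comparators of [1] (Remark 1). We prove the second only for general comparators.

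Our algorithms store an empirical kernel and need full information. We have not optimized the threshold on $K$, the logarithmic factors, or the powers of $H$ in Theorem 4.

# Appendices

## A Implementation of UpdateTarget

Fix $x=(h,s,a)$ and omit it from the notation. Once active, $x$ stays active. Let $j_x$ be its first active block. The triple holds a *wealth* $\omega_j$, with $\omega_{j_x}=1$. At the start of block $j\ge j_x$, compute
$$U^j=\frac1B\sum_{k\in\mathcal B_{j-1}}V^k,\qquad y_j=\frac1B\sum_{k\in\mathcal B_{j-1}}\hat p_kV^k(x),\qquad v_j=H+\widehat{\mathrm{Var}}_x(U^j),$$
where the variance is taken under the current empirical kernel. Then set
$$\beta_j=\frac1{SA}\Big(1+\frac1{JH}\sum_{i=j_x}^jv_i\Big)^{-1},\qquad t_j=\beta_j\omega_j,\qquad\zeta_j=16\iota\beta_jv_j.$$

Put $t_{\min}=512H^2\iota$. If $t_j\ge t_{\min}$, the first $\lfloor t_j\rfloor$ visits to $x$ in block $j$ are *audited*, or all visits if there are fewer. Otherwise no visit is audited.

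Let $\nu_j$ be the number of audited visits and $s'_1,\dots,s'_{\nu_j}$ their next states. Let $\bar d_j$ be the average of $d_k(x)$ over the block. At the end of the block, set
$$\omega_{j+1}=\omega_j+\sum_{i=1}^{\nu_j}\big(U^j_{h+1}(s'_i)-y_j\big)+(t_j-\nu_j)\gamma-t_j\bar d_j+\zeta_j.\tag{4}$$

## B Proofs of technical lemmas

In this appendix $m=1$. Theorem 1 is trivial if $B>K$. Otherwise we append episodes with zero reward so that $K=JB$, which at most doubles $K$.

The condition on $B$ gives $\gamma\le1/(16N)$. By backward induction, $Q^k$ and $V^k$ at step $h$ lie in $[-3\gamma(H-h+1),(1+3\gamma)(H-h+1)]$. Hence $|Q^k|,|V^k|\le2H$, the range of $Q^k$ has length at most $2H$, and all $V^k_{h+1}$ take values in a common interval of length at most $H$. It follows that $H\le v_j\le2H^2$ and $1/(3N)\le\beta_j\le1$.

### B.1 Regret decomposition

Define the model prediction error $g_k=r^k+pV^k-Q^k$.

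**Lemma 1.** *For every policy $u^k$,*
$$\langle q^{u^k}-q_k,r^k\rangle=\langle q^{u^k},\,g_k+Q^k-V^k\rangle+\langle q_k,V^k-Q^k\rangle-\langle q_k,g_k\rangle.$$

*Proof.* Telescoping along a trajectory gives, for every $\pi$ and $V$,
$$\langle q^\pi,V-pV\rangle=V_1(s_1).\tag{5}$$
So $r^k$ on the left may be replaced by $r^k+pV^k-V^k=g_k+Q^k-V^k$. ∎

**Lemma 2.** *(a) Let $\sum_{k\in I}f_k\le G$ for every interval $I$, where $G\ge0$. Then $\sum_kw_kf_k\le G\sum_k(w_k-w_{k-1})^+$ for all $w_k\ge0$, with $w_0=0$.*

*(b) Let $\sum_{k\in I}f_k(x)\le G(x)$ for every $x$ and interval $I$, where $G\ge0$. Then*
$$\sum_k\langle q^{u^k},f_k\rangle\le(1+\mathrm{len}(u))\max_\pi\langle q^\pi,G\rangle.$$

*Proof.* (a) Write $w_k=\int_0^\infty\mathbb 1\{w_k>z\}\,dz$. The set $\{k:w_k>z\}$ consists of one interval for each $k$ with $w_{k-1}\le z<w_k$. Apply the hypothesis and integrate.

(b) Suppose $\pi$ and $\pi'$ differ only at step $h$, and let $\varepsilon_h=\max_s\|\pi'_h(\cdot\mid s)-\pi_h(\cdot\mid s)\|_1$. Then $\pi'_h\le\pi_h+\varepsilon_h\pi''_h$ entrywise for some decision rule $\pi''_h$. Occupancies before step $h$ do not depend on this rule, and the others are linear in it with nonnegative coefficients. Thus $q^{\pi'}\le q^\pi+\varepsilon_hq^{\pi''}$ for a policy $\pi''$.

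Changing one step at a time gives $(q^{u^k}-q^{u^{k-1}})^+\le\sum_h\varepsilon_hq^{\pi^{(h)}}$ for some policies $\pi^{(h)}$. The left side is also at most $q^{u^k}$. Now apply (a) at each $x$ with $w_k=q^{u^k}(x)$. ∎

### B.2 Martingale bounds

We use the following form of Freedman's inequality. Let $\xi_i$ be martingale differences, and let $\lambda>0$ be known at the start, with $\lambda|\xi_i|\le1$. Then, with probability at least $1-e^{-\iota}$,
$$\sum_i\xi_i\le\lambda\sum_i\mathbb E[\xi_i^2\mid\text{past}]+\iota/\lambda.\tag{6}$$

For active $x$, let $\Xi_j=\sum_{i\le\nu_j}(U^j_{h+1}(s'_i)-pU^j(x))$. Let $\rho_j=t_jv_j/\omega_j^2$ if $t_j\ge t_{\min}$. Otherwise let $\rho_j=0$ and read $\Xi_j/\omega_j$ as $0$. Let $n_I(x)$ count the visits to $x$ during $I$.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $x$.*

*(a) $|\sqrt{\hat p_k(s'\mid x)}-\sqrt{p(s'\mid x)}|\le\sqrt{\iota/n_k(x)}$ for all $k,s'$. Consequently $\mathrm{TV}(\hat p_k(\cdot\mid x),p(\cdot\mid x))\le\Gamma_k(x)/H$, and $\mathrm{Var}_x(U^j)\le v_j\le\mathrm{Var}_x(U^j)+2H$ in active blocks.*

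*(b) $\sum_{k\in I}q_k(x)-n_I(x)\le\lambda\sum_{k\in I}q_k(x)+\iota/\lambda$ for all intervals $I$ and $\lambda\in\{1/2,1/(\gamma B)\}$. Consequently $\sum_kq_k(x)/n_k(x)\lesssim\iota$.*

*(c) $|\Xi_j/\omega_j|\le2\sqrt{\iota\rho_j}$ and $\gamma\,\Xi_j\le v_j+\iota$ in every active block.*

*(d) $-\sum_{j\in I}\Xi_j/\omega_j\le\sum_{j\in I}\rho_j+\iota$ for every interval $I$ of active blocks.*

*(e) $\sum_x\sum_j\Xi_j(x)\le H\sqrt{2HK\iota}$.*

*Proof.* (a) For a frequency $\hat p$ based on $n$ samples, Chernoff's bound gives $n\,\mathrm{kl}(\hat p,p)\le\iota$ with probability at least $1-2e^{-\iota}$. Also $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Cauchy–Schwarz gives the bound on total variation. The two variances differ by at most $H^2\,\mathrm{TV}\le H\gamma$.

(b) Apply (6) to the visit indicators. The episodes with $2^i\le n_k(x)<2^{i+1}$ form an interval with at most $2^{i+1}$ visits. Taking $\lambda=1/2$, the sum of $q_k(x)$ over it is at most $2^{i+2}+4\iota$. Divide by $2^i$ and sum over $i$.

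(c)–(e) The function $U^j$ is fixed before block $j$, and whether a visit is audited is decided before its next state is drawn. So the terms of $\Xi_j$ are martingale differences bounded by $H$. There are at most $\min\{t_j,B\}$ of them, and on (a) each has variance at most $v_j$.

For (c), apply (6) with $\lambda=\sqrt{\iota/(t_jv_j)}$ and both signs, and then with $\lambda=\gamma$, using $\gamma^2B\le1$. For (d), apply (6) with $\lambda=1$, using $\omega_j\ge t_{\min}\ge H$ in blocks with audits. Part (e) is Azuma's inequality.

The total failure probability is at most $9N^2K^2e^{-\iota}\le\delta$. ∎

For the rest of this appendix we work on this event. Put $e_k=(p-\hat p_k)V^k$, so that $|e_k|\le\Gamma_k$. Then
$$-2\Gamma_k\le g_k\le0\ \text{ at inactive triples},\qquad g_k=e_k-d_k\in[-4\gamma,4\gamma]\ \text{ at active triples}.\tag{7}$$

Part (b) gives $\sum_kq_k(x)\Gamma_k(x)^2\lesssim H^2S\iota^2$. While inactive, $x$ is visited at most $H^2S\iota/\gamma^2+2B$ times, so the sum of $q_k(x)$ over that time is $O(H^2S\iota/\gamma^2)$. Cauchy–Schwarz and $H^2S/\gamma\le B$ now give
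$$\sum_k\langle q_k,\Gamma_k\rangle\lesssim\iota H^2S\sqrt{AK},\qquad\sum_k\sum_{x\text{ inactive}}q_k(x)|g_k(x)|\lesssim\iota^2NB.\tag{8}$$

### B.3 Performance difference bound

**Lemma 4.** *For every $x$ and interval $I$, $\sum_{k\in I}(Q^k(x)-V^k(x))\le B\iota$.*

*Proof.* By (2), $(Q^k(x)-V^k(x))/B\le\log\frac{\pi_h^{k+1}(a\mid s)}{\pi_h^k(a\mid s)}+2/K$. Sum over $I$, using $1/(KA)\le\pi^k_h(a\mid s)\le1$. ∎

**Lemma 5.** *For every block $j\ge2$ and every policy $\pi$, $\sum_xq^\pi(x)\mathrm{Var}_x(U^j)\le24\iota H^2$.*

*Proof.* Write $U=U^j$. By (7), $Q^k\ge pV^k-1$. Lemma 4 on block $j-1$ then gives $U-pU\ge-2\iota$, so $|U-pU|\le U-pU+4\iota$. Applying (5) first to $U^2$ and then to $U$,
$$\sum_xq^\pi(x)\mathrm{Var}_x(U)\le\langle q^\pi,U^2-(pU)^2\rangle\le4H\langle q^\pi,|U-pU|\rangle\le4H(2H+4\iota H).\qquad∎$$

**Lemma 6.** $\sum_k\langle q_k,V^k-Q^k\rangle\lesssim H^2K/B+\iota^2NB$.

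*Proof.* Fix $k$ and let $W_h(s)=\sum_a\pi^k_h(a\mid s)Q^k(h,s,a)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, equation (1) gives
$$0\le V^k_h(s)-W_h(s)\le\tfrac1B\mathrm{Var}_{a\sim\pi^k_h(\cdot\mid s)}Q^k(h,s,a)\le1.$$
By (5) applied to $W^2$ and Jensen's inequality,
$$B\langle q_k,V^k-Q^k\rangle\le\langle q_k,(Q^k)^2-W^2\rangle\le\langle q_k,(Q^k)^2-(pW)^2\rangle\le4H\langle q_k,2+|g_k|\rangle.$$
The last step uses $Q^k-pW=r^k+p(V^k-W)-g_k$. Sum over $k$, using (7), (8) and $4H\le B$. ∎

### B.4 Model prediction error

Fix $x$, and let $\bar e_j$ be the average of $e_k(x)$ over block $j$. By the definition of activity, $|\bar e_j|\le\gamma$ for $j\ge j_x-1$. Since $pU^j(x)-y_j=\bar e_{j-1}$, equation (4) reads
$$\omega_{j+1}=\omega_j+t_j(\bar e_{j-1}-\bar d_j)+\Xi_j+(t_j-\nu_j)(\gamma-\bar e_{j-1})+\zeta_j.\tag{9}$$
Put $a_j=\beta_j(\bar e_{j-1}-\bar d_j)$.

**Lemma 7.** *In every active block,*
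$$\omega_{j+1}\ge\frac1N,\qquad\gamma(\omega_{j+1}-\omega_j)\lesssim\iota v_j,\qquad\log\frac{\omega_{j+1}}{\omega_j}\ge a_j-3a_j^2+\frac{\Xi_j}{\omega_j}+\rho_j.$$

*Proof.* Suppose inductively that $\omega_j>0$. Then $(t_j-\nu_j)(\gamma-\bar e_{j-1})\ge0$. We have $|a_j|\le4\gamma\le1/4$ and $\iota\rho_j\le2H^2\iota/t_{\min}=1/256$. Lemma 3(c) gives $|\Xi_j/\omega_j|\le1/8$. So (9) yields $\omega_{j+1}\ge\zeta_j\ge1/N$.

Next, (9) gives $\omega_{j+1}-\omega_j\le t_j(\gamma-\bar d_j)+\Xi_j+\zeta_j$. If $t_j>B$, then $\bar d_j=3\gamma$ and the first term is negative. Otherwise it is at most $4\gamma B$. Multiplying by $\gamma$ and using Lemma 3(c) proves the second claim.

Finally, $\zeta_j/\omega_j\ge16\iota\rho_j$. Hence $\omega_{j+1}/\omega_j\ge1+z$, where $z=a_j+\Xi_j/\omega_j+16\iota\rho_j$. Here $|z|\le1/2$ and
$$z^2\le3a_j^2+12\iota\rho_j+768(\iota\rho_j)^2\le3a_j^2+15\iota\rho_j.$$
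The third claim follows from $\log(1+z)\ge z-z^2$ and $\iota\ge1$. ∎

The next lemma gives optimism on every interval. If $x$ is never active, put $\beta_J(x)=1/(SA)$.

**Lemma 8.** *For every $x$ and every interval $I$ of episodes, $\sum_{k\in I}(g_k(x)-48/B)\lesssim\iota B/\beta_J(x)$.*

*Proof.* By Lemma 7, the wealth stays between $1/N$ and $O(JH^2\iota/\gamma)$, so $|\log\omega_j|\lesssim\iota$. Sum the third claim of Lemma 7 and use Lemma 3(d). This gives $\sum_{j\in I'}(a_j-3a_j^2)\lesssim\iota$ for every interval $I'$ of active blocks.

Apply Lemma 2(a) with the nondecreasing weights $1/\beta_j$ on $I'$. Since $3a_j^2/\beta_j\le48\gamma^2\le48/B$,
$$\sum_{j\in I'}(\bar e_{j-1}-\bar d_j-48/B)\lesssim\iota/\beta_J.$$
Replacing $\bar e_{j-1}$ by $\bar e_j$ changes the sum by at most $2\gamma$. Multiplying by $B$ handles the complete active blocks in $I$. By (7), the partial active blocks add at most $8\gamma B$, and inactive episodes contribute nonpositive terms. ∎

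It remains to bound what the agent pays for this optimism.

**Lemma 9.** $-\sum_k\langle q_k,g_k\rangle\lesssim\iota^2(NB+H^2K/B)$.

*Proof.* Inactive triples are covered by (8). Fix $x$ and an active block $j$, and put
$$w=t_j/B,\qquad D_j=\sum_{k\in\mathcal B_j}|w-q_k|,\qquad E_j=\sum_{k\in\mathcal B_j}|q_k-\hat q_k|.$$
The choice of $d_k$ gives $(w-\hat q_k)d_k=3\gamma|w-\hat q_k|$. Hence $(w-q_k)d_k\ge3\gamma|w-q_k|-6\gamma|q_k-\hat q_k|$. Write $-q_kg_k=-wg_k+(w-q_k)(e_k-d_k)$ and use $|e_k|\le\gamma$ to obtain
$$-\sum_{k\in\mathcal B_j}q_kg_k\le-t_j(\bar e_j-\bar d_j)-2\gamma D_j+6\gamma E_j.$$
By (9),
$$-t_j(\bar e_{j-1}-\bar d_j)\le\omega_j-\omega_{j+1}+\Xi_j+\zeta_j+2\gamma(t_j-\nu_j).$$
By the audit rule and Lemma 3(b),
$$t_j-\nu_j\le t_{\min}+(t_j-n_{\mathcal B_j})^+\le t_{\min}+D_j+\frac1{\gamma B}\sum_{k\in\mathcal B_j}q_k+\iota\gamma B.$$
When we combine these three bounds, $D_j$ cancels. Since $\gamma t_{\min}\le32\iota H/(SA)$ and $\gamma^2B=1/(SA)$,
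$$-\sum_{k\in\mathcal B_j}q_kg_k\le(\omega_j-\omega_{j+1})+t_j(\bar e_{j-1}-\bar e_j)+\zeta_j+\Xi_j+6\gamma E_j+\frac2B\sum_{k\in\mathcal B_j}q_k+\frac{66\iota H}{SA}.$$

We sum each term over $j$ and $x$.

- The wealth terms telescope to at most $N$.
- For each $x$,
$$\sum_j\zeta_j=\frac{16\iota JH}{SA}\sum_j\frac{v_j}{JH+\sum_{i\le j}v_i}\le\frac{16\iota JH}{SA}\log(1+2H).$$
The total is $O(\iota^2H^2J)$.
- Interval sums of $\bar e_{j-1}-\bar e_j$ are at most $2\gamma$. By Lemma 7, $\gamma(t_{j+1}-t_j)^+\le\gamma\beta_j(\omega_{j+1}-\omega_j)^+\lesssim\zeta_j$. Lemma 2(a) gives $\sum_jt_j(\bar e_{j-1}-\bar e_j)\lesssim1+\sum_j\zeta_j$.
- By Lemma 3(e), the $\Xi_j$ total at most $H\sqrt{2HK\iota}\lesssim\iota(HB+H^2K/B)$.
- Coupling the trajectories under $p$ and $\hat p_k$ gives $\|q_k-\hat q_k\|_1\le2\langle q_k,\Gamma_k\rangle$. By (8), the terms $\gamma E_j$ total $O(\iota H^2\sqrt{SK/B})$, which is $O(\iota(H^2K/B+B))$.
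- The last two terms total $O(\iota H^2J)$.

Since $J=K/B$, the lemma follows. ∎

## C Proof of Theorem 1

Let $m=1$ and put $f_k=g_k+Q^k-V^k-48/B$. By Lemmas 4 and 8, every interval sum of $f_k(x)$ is at most $G(x)=C\iota B/\beta_J(x)$. By Lemmas 3(a) and 5, every policy $\pi$ satisfies
$$\langle q^\pi,G\rangle\le C\iota B\,SA\Big(H+\frac{J\cdot26\iota H^2}{JH}\Big)\lesssim\iota^2NB.$$
Lemma 2(b) then gives, for all comparator sequences at once,
$$\sum_k\langle q^{u^k},g_k+Q^k-V^k\rangle\lesssim\iota^2NB(1+\mathrm{len}(u))+HK/B.$$
Lemmas 6 and 9 bound the other two terms of Lemma 1. This proves the theorem for $m=1$.

For general $m$, at most $2m$ copies are started. Each faces an adaptive adversary and a comparator subsequence of path length at most $P$. We complete unfinished copies with zero rewards. Summing the bound for $\lceil K/m\rceil$ episodes over the copies proves the theorem. ∎

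## D Proof of Theorem 2

We may assume $\Lambda\le K$. The first statement of Lemma 3(a), and Lemma 3(b) with $\lambda=1/2$, hold for any algorithm. We work on that event, so $p\in\mathcal C_k$ for all $k$.

**Optimization error.** Fix an initial state and number its episodes consecutively. After its last episode, define one more iterate by projecting onto the last set. Let $w_k(x,s')=q^{u^k}(x)p(s'\mid x)$, which lies in every $\Omega_l$ for this initial state. Put $y_k=z_k+\epsilon$.

The Pythagorean inequality gives $D(w_k\|z_{k+1})\le D(w_k\|y_ke^{\eta r^k})$. Expand both sides, using $z_{k+1}\le y_{k+1}$ and the fact that each $z_k$ has mass $H$:
$$\eta\langle w_k-z_k,r^k\rangle\le\langle w_k,\log(y_{k+1}/y_k)\rangle+\eta^2H+3/K.$$
The functions $f_k(x)=\sum_{s'}p(s'\mid x)\log(y_{k+1}/y_k)(x,s')$ have interval sums at most $\log(2/\epsilon)\le\iota$. Apply Lemma 2(b) and sum over initial states to get
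$$\sum_k\langle w_k-z_k,r^k\rangle\le\frac{\iota H\Lambda+3}\eta+\eta HK\lesssim\iota H\sqrt{K\Lambda}.$$

**Estimation error.** The vector $z_k$ is generated by $\pi^k$ and some $p_k\in\mathcal C_k$. Let $V^k,Q^k\in[0,H]$ now denote the values of $\pi^k$ under $p_k$. Put $\varepsilon_k=|(p_k-p)V^k|$ and $E=\sum_k\langle q_k,\varepsilon_k\rangle$. By (5), $\sum_k(\langle z_k,r^k\rangle-\langle q_k,r^k\rangle)\le E$.

The confidence set gives $|p_k-p|\le4\sqrt{p\iota/n_k}+4\iota/n_k$ entrywise. Centering $V^k$ and using Cauchy–Schwarz,
$$\varepsilon_k(x)\le4\sqrt{S\iota\,\mathrm{Var}_x(V^k)/n_k(x)}+4HS\iota/n_k(x).$$
By (5) applied to $(V^k)^2$ and Jensen's inequality,
$$\sum_xq_k(x)\mathrm{Var}_x(V^k)\le\langle q_k,(Q^k)^2-(pV^k)^2\rangle\le2H\langle q_k,1+\varepsilon_k\rangle.$$
Lemma 3(b) and Cauchy–Schwarz give $E\lesssim\iota\sqrt{SN(H^2K+HE)}+\iota^2HSN$. Solving for $E$ yields $E\lesssim\iota\sqrt{H^3S^2AK}+\iota^2H^2S^2A$. Adding the two errors completes the proof. ∎

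## E Proof of Theorem 3

We use a random kernel and a randomized adversary. This suffices because $R(0)$ and $R(P)$ are at least the corresponding averages. Notation in this appendix is local. We first fix a small universal constant $\kappa>0$ and then take $C_0$ large.

### E.1 The MDP

Let $b$ be the largest integer with $(2b+1)2^b\le S/4$, so that $2^b\gtrsim S/\log S$. Put $n=\lfloor S/4\rfloor$ and $H_0=\lfloor H/2\rfloor$. The states are:

- network states $(l,y)$, with $0\le l\le2b$ and $y\in\{0,1\}^b$;
- absorbing outcome states $(z,\sigma)\in[n]\times\{\pm1\}$;
- an absorbing sink.

At level $l<2b$, two actions lead to level $l+1$. One keeps $y$ and the other flips one bit. The bits for successive levels are $1,\dots,b,b,\dots,1$. At level $0$, a third action waits.

An *exit* is a pair $(h,y)$ with $2b<h\le H_0$. An *arm* $i=(h,y,a)$ is the action $a$ at state $(2b,y)$ and step $h$, where $(h,y)$ is an exit. All unspecified actions lead to the sink. The number of arms is
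$$M=(H_0-2b)2^bA\gtrsim HSA/\log S.$$

Fix an integer $\tau\ge M$ and put $\alpha=\sqrt{\kappa M/\tau}\le1/2$. Draw independent uniform vectors $\theta_i\in\{\pm1\}^n$. Arm $i$ leads to $(z,\sigma)$ with probability $(1+\alpha\sigma\theta_i(z))/(2n)$.

A vector $w\in\{\pm1\}^n$ defines a reward function. It is zero up to step $H_0$. Afterwards it is $(1+\sigma w(z))/2$ at $(z,\sigma)$, and $1/2+\alpha/32$ at every other state. We measure returns in *units* of $(H-H_0)\alpha/2$. Compared with pulling no arm, pulling arm $i$ gains
$$c_i-\tfrac1{16}\ \text{ units},\qquad\text{where }c_i=\langle\theta_i,w\rangle/n.\tag{10}$$

**Lemma 10.** *Assign arms with distinct exits to distinct level-$0$ states. Then one Markov policy pulls the assigned arm from each of these states.*

*Proof.* A route to exit $(h,y)$ waits until step $h-2b$ and then crosses the network. Routes with different $h$ never occupy the same state at the same step.

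For routes with the same $h$, we use the fact that this network realizes every permutation of $\{0,1\}^b$ by vertex-disjoint paths [22]. To see this, join two routes if their sources differ only in bit $1$, and also if their destinations do. This graph is a union of two matchings, so it has a proper two-colouring. Let each route set bit $1$ to its colour at the first level and correct it at the last. Apply induction within each colour. ∎

### E.2 The adversary

Put $m'=\min\{m,2^b\}$ and $L=\min\{m'\lfloor1+P\rfloor,2^b\}$. Then $L\gtrsim\min\{\Lambda,S\}/\log S$.

The adversary plays at most $L$ phases. A phase ends when the agent has pulled $\tau$ arms in it. The initial state is constant within a phase and cycles through $m'$ level-$0$ states from phase to phase.

Let $\mathcal G_j$ consist of the agent's history before phase $j$ and the earlier special arms $I_1,\dots,I_{j-1}$, defined below. Put $\mu_i=\mathbb E[\theta_i\mid\mathcal G_j]$. Arm $i$ is *eligible* if $\|\mu_i\|_2^2\le n/2$ and no earlier special arm has the same exit.

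If fewer than $M/2$ arms are eligible, the adversary gives up. Otherwise it draws the special arm $I=I_j$ uniformly among the eligible arms. It then draws independent signs $w(z)$ with
$$\mathbb E[w(z)\mid\theta,\mathcal G_j,I]=\frac{\theta_I(z)-\mu_I(z)}2,\tag{11}$$
and uses $w$ throughout the phase. We let the agent see $w$ at the start of the phase. After phase $L$, or after giving up, all rewards are zero.

Each pull and each sign $w(z)$ multiplies the likelihood of $\theta$ by a function of one coordinate. So the coordinates $\theta_i(z)$ are independent given $\mathcal G_j$. By (11), it follows that
$$w\text{ is uniform on }\{\pm1\}^n\text{ given }\mathcal G_j,\ I\text{ and }(\theta_i)_{i\ne I}.\tag{12}$$

**Lemma 11.** *With probability at least $3/4$, the adversary never gives up and $c_I\ge1/8$ in every phase.*

*Proof.* Follow $\Psi=\sum_i\|\mu_i\|_2^2$ through the phases, conditioning on each $I_j$, each $w$ and each pull in turn. Every $\mu_i(z)$ is a martingale.

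A pull with outcome $(z,\sigma)$ changes one coordinate $\mu$, by $\alpha\sigma(1-\mu^2)/(1+\alpha\sigma\mu)$. The conditional second moment of this change is $\alpha^2(1-\mu^2)^2/(1-\alpha^2\mu^2)\le\alpha^2$. Revealing $w$ changes only $\mu_I$, so it raises $\Psi$ by at most $n$. When the phases stop, we therefore have $\mathbb E\Psi\le L(\kappa M+n)$.

Used exits exclude at most $LA\le M/4$ arms. Giving up thus requires $\Psi>Mn/8$. By Markov's inequality and $L\le2^b\le n$, this has probability at most $8\kappa+8L/M\le1/8$.

Given $\mathcal G_j$ and $I$, the signs $\theta_I(z)w(z)$ are independent with means $(1-\mu_I(z)^2)/2$. By eligibility these means average at least $1/4$. Hoeffding's inequality gives $\Pr(c_I<1/8)\le e^{-n/128}$ in each phase, and $Le^{-n/128}\le1/8$. ∎

**Lemma 12.** *Given $\mathcal G_j$, if phase $j$ starts, the expected sum of $c_i$ over the pulls in that phase is at most $\tau/32$.*

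*Proof.* By (12), $\mathbb E\max_{i\ne I}|c_i|\le\sqrt{2\log(2M)/n}\le1/64$. It remains to show $\mathbb ET_I\le\tau/64$, where $T_i$ counts the pulls of arm $i$ in the phase.

Condition also on $w$. By (12), $I$ is still uniform on at least $M/2$ arms. Let $\mathbb P_i$ be the law of the phase given $I=i$. Let $\mathbb Q$ be its law with the same $w$ but with $\theta$ drawn from its posterior given $\mathcal G_j$. The two laws differ only in the distribution of $\theta_i$, which is independent of the other arms under both.

Put $t=\tau/(\sqrt\kappa M)$. The event $\{T_i>t\}$ depends on arm $i$ only through its first $\lfloor t\rfloor$ outcomes. Any two outcome laws have KL divergence at most $\alpha\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. Pinsker's inequality and convexity give
$$\mathbb P_i(T_i>t)\le\mathbb Q(T_i>t)+\alpha\sqrt{2t}.$$
Since $\sum_iT_i\le\tau$, we have $\sum_i\mathbb Q(T_i>t)\le\tau/t$. Averaging over $I$,
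$$\frac{\mathbb ET_I}\tau\le\frac t\tau+\frac{2\tau}{Mt}+\alpha\sqrt{2t}=\frac1{\sqrt\kappa M}+2\sqrt\kappa+\sqrt2\,\kappa^{1/4}\le\frac1{64}.\qquad∎$$

### E.3 Putting together

Let $X$ be the number of pulls made during the phases. At most $X/\tau+1$ phases start. By (10) and Lemma 12, the agent's expected total gain over always waiting is at most
$$\frac{\mathbb EX+\tau}{32}-\frac{\mathbb EX}{16}=\frac{\tau-\mathbb EX}{32}\ \text{ units}.$$

Let $F$ be the event that phase $L$ ends before episode $K$. Off $F$ and on the event of Lemma 11, pulling the special arm in every episode gains at least $K/16$ units. By Lemma 10, one policy does this for $m'$ consecutive phases. So this comparator switches at most $\lceil L/m'\rceil-1\le P$ times. On all other outcomes we compare with waiting. In units,
$$R(P)\ge\Big(\frac34-\Pr F\Big)\frac K{16}-\frac\tau{32},\qquad R(0)\ge\frac{(L\Pr F-1)\tau}{32}.\tag{13}$$

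**The exploration term.** Take $\tau=\lceil K/L\rceil$, which lies in $[M,K]$. Then $F$ is impossible, and (13) gives at least $K/64$ units. Hence
$$R(P)\gtrsim H\sqrt{MKL}.\tag{14}$$
This is the first term of the theorem.

**The trade-off.** By (14) with $P=0$, we have $R(P)\ge R(0)\gtrsim H\sqrt{MK}$. This proves (3) if $L<4$.

Let $L\ge4$ and $M\le\tau\le K/4$. According to whether $\Pr F\ge1/2$, the bounds (13) give a universal $c>0$ such that
$$R(0)\ge cHL\sqrt{M\tau}\qquad\text{or}\qquad R(P)\ge cHK\sqrt{M/\tau}.$$
Take the least integer $\tau\ge M$ for which the first inequality fails. Then $R(0)\gtrsim HL\sqrt{M\tau}$. For $\tau>M$ this follows from minimality. For $\tau=M$ it follows from $R(0)\gtrsim H\sqrt{MK}$ and $K\ge L^2M$.

If $\tau\le K/4$, the second inequality holds, and $R(0)R(P)\gtrsim H^2MKL$. If $\tau>K/4$, the same bound follows from $R(P)\ge R(0)$. This proves (3).

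**The adaptation term.** This part is standard; compare [2]. Use a different MDP, with $m''=\min\{m,S-2\}$ initial states. The first action selects one of two absorbing states. In each episode a fair coin decides which of them pays $1$ per step, while the other pays $0$.

Divide time into $\lfloor1+P\rfloor$ periods. Divide each period into $m''$ runs of length $\lfloor K/(m''\lfloor1+P\rfloor)\rfloor$, one for each initial state, and give leftover episodes zero reward. A comparator that switches only between periods can use the best action in every run. By Khintchine's inequality, its expected advantage in a run is at least a constant times $H$ times the square root of the run's length. Summing over runs gives $R(P)\gtrsim H\sqrt{K\Lambda}$. ∎

**Remark 1.** Let $m=1$ in the first construction. The reward function changes at most $L$ times. Each episode has an optimal policy that differs from a fixed waiting policy in at most $2b+1$ steps. These policies have untruncated path length $P_T\le4(2b+1)L=O(L\log S)$. So (14) also holds for the dynamic regret of [1].

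## F Proof of Theorem 4

We adapt the profile argument of [19], as used in [6].

**The algorithm.** Visits number $2^i,\dots,2^{i+1}-1$ to $x$ form its batch $i$. Let $\hat p_k(\cdot\mid x)$ now be the empirical law of the last complete batch. Let $b_k(x)=\min\{1,\sqrt{\iota/2^i}\}$ if that batch is $i$, and $b_k(x)=1$ if there is none. Use (1) and (2) with $B=H\sqrt{K/(N+P)}$ and
$$Q^k=r^k+(1-b_k)\,\hat p_kV^k+2Hb_k.$$
This is the backup in a model where the episode ends at $x$ with probability $b_k(x)$ and then pays $2H$. All values lie in $[0,3H]$.

**The comparator.** Since the rewards are fixed, the maximizing sequence $u$ can be taken to be deterministic. Apply Hoeffding's inequality to every batch and to the true value function $V$ of every $u^k$. With probability at least $1-\delta/3$, we get $(1-b_k)\hat p_kV+2Hb_k\ge pV$ throughout. By backward induction, the value of $u^k$ in the model is at least its true value.

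Let $\tilde q_k$ be the occupancy measure of $u^k$ in the model. The analogue of (5) gives
$$\langle q^{u^k},r^k\rangle-V^k_1(s_1)\le\langle\tilde q_k,Q^k-V^k\rangle.$$
The model changes at most $N\iota$ times. Between changes, Lemmas 2(b) and 4 apply with the same proofs. So the sum over $k$ is at most $\iota HB(1+P+N\iota)$.

**The agent.** By (5),
$$V_1^k(s_1)-\langle q_k,r^k\rangle=\langle q_k,V^k-Q^k\rangle+\langle q_k,Q^k-r^k-pV^k\rangle.$$
Hoeffding's lemma bounds the first term by $9H^3/(8B)$. In the sum of the second terms, Azuma's inequality lets us replace $q_k$ by the realized visits. This costs $O(H^2\sqrt{K\iota})$ with probability at least $1-\delta/3$.

Each visit contributes at most $2Hb_k+(1-b_k)((\hat p_k-p)V^k)^+$. At the $n$-th visit to $x$ we have $b_k\le2\sqrt{\iota/n}$, so the terms $2Hb_k$ total $O(H\sqrt{\iota NHK})$. Batch $i$ is in use for at most $2^{i+1}$ visits. The remaining terms therefore total at most
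$$2\sum_{(x,i)\text{ complete}}\ \max_k\Big(\sum_{s'\in\text{batch }(x,i)}\big(V^k_{h+1}(s')-pV^k(x)\big)\Big)^+.\tag{15}$$

Draw the successive next states of every triple in advance. A *profile* lists, for each $(x,i)$, the episode in which the batch is completed, if any, and one marked episode, if any. We consider only profiles whose marked batches contain at most $HK$ samples in total. There are $e^{O(N\iota^2)}$ profiles.

Fix a profile and run the recursions with its completion times. Because the rewards are oblivious, $V^k_{h+1}$ then depends only on samples from steps after $h$. Reveal the samples from step $H$ down to step $1$. The inner sums in (15), taken at the marked episodes, add up to a martingale with at most $HK$ increments, each bounded by $3H$.

By Azuma's inequality and a union bound, all these martingales are $O(\iota H\sqrt{NHK})$ with probability at least $1-\delta/3$. For one profile the martingale equals half of (15). Altogether,
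$$\text{D-Regret}(K,P)\lesssim\iota^2HB(N+P)+H^3K/B+\iota H^2\sqrt{SAK},$$
and the choice of $B$ proves the theorem. ∎
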